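\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\OG}{\mathrm{OG}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Counting the Stationary Points of Third-Order Tensor Approximation in the Tensor-Train Format}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the complex stationary points of the problem of approximating a generic third-order tensor of tensor-train rank $(r_1',r_2')$ by one of rank $(r_1,r_2)$. The real ones are the points from which Vermeylen, Olikier, Absil, and Van Barel (2023) read off the unknown rank. The count is obtained for all ranks, provided that the middle dimension is at least $r_1'+r_2'-1$. It is the inner product of two explicit integer sequences, and it does not change when $r_i$ is replaced by the gap $r_i'-r_i$. In this range, the rank-one count of Friedland and Ottaviani (2014) is thereby extended to every rank. A closed form for rank two, an asymptotic formula, and a sharp lower bound on the number of real stationary points are also given.
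\end{abstract}

\section{Introduction}
We study the stationary points of the \emph{fixed-rank approximation problem}
\begin{equation} \label{eq:problem}
\min_{X \in \R_{(r_1,r_2)}^{n_1 \times n_2 \times n_3}} \underbrace{\tfrac12 \langle X-A, X-A\rangle}_{=:f(X)},
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the Euclidean inner product and the feasible set is the manifold \cite{Holtz} of tensors of \emph{tensor-train rank} (TT-rank) $(r_1,r_2)$ \cite{Oseledets}. The TT-rank of $X$ consists of the ranks of the unfoldings $X^\mathrm{L} \in \R^{n_1 \times n_2n_3}$ and $X^\mathrm{R} \in \R^{n_1n_2 \times n_3}$. For matrices $P$ and $Q$, the tensor with slices $PX(:,j,:)Q$ is written $P\cdot X\cdot Q$.

The tensor $A$ has TT-rank $(r_1',r_2')$, with $1 \le r_i \le r_i'$. It can thus be factorized as
\begin{equation} \label{eq:core}
A = A_1' \cdot C \cdot A_3'', \qquad C \in \R^{r_1' \times n_2 \times r_2'},
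\end{equation}
where $A_1'$ has orthonormal columns and $A_3''$ has orthonormal rows. We call $C$ the \emph{core}.

In \cite{VOAV}, the gaps $r_i'-r_i$ are read off from the gradient of $f$ at a stationary point of \eqref{eq:problem}. A saddle point serves this purpose as well as a minimizer, so the whole set of stationary points is of interest. By \cite[Lemma 1]{VOAV}, this set is determined by the core. It is then natural to ask how many elements it has.

For matrices, the generic answer is $\binom{r'}{r}$. For tensors, the number of real stationary points varies with $C$, but the number of complex ones is generically constant. It is a \emph{Euclidean distance degree} \cite{DHOST}. For rank $(1,1)$, it was found by Friedland and Ottaviani \cite{FO}, and their formula does not depend on $n_2$ once
\begin{equation} \label{eq:range}
n_2 \ge r_1'+r_2'-1.
\end{equation}
For higher multilinear rank, generic finiteness is discussed in \cite{SF}, and critical points on TT varieties are computed numerically in \cite{BFHP}. We know of no formula for a higher rank, except when the problem reduces to one of rank one or to a matrix problem.

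In this work, the number is determined for all ranks under \eqref{eq:range}, which is the usual situation when $A$ has low rank. It equals
\begin{equation} \label{eq:N}
N := \sum_{k \ge 0} b_k(r_1,r_1')\, b_k(r_2,r_2'),
\end{equation}
where the integers $b_k(r,m)$ are given by \eqref{eq:I} and \eqref{eq:B_formula} below. They satisfy $b_k(r,m)=b_k(m-r,m)$, so the rank and the gap play the same role. The term $k=0$ equals $\binom{r_1'}{r_1}\binom{r_2'}{r_2}$ and is a lower bound on the number of real stationary points. For the ranks $(2,2)$ and $(6,6)$ used in \cite{VOAV}, there are $14\,370\,449$ stationary points, of which at least $225$ are real.

The main difficulty is the computation of the $b_k(r,m)$. In the terminology of \cite{MRWW}, they are the linear optimization bidegrees of the variety of $m\times m$ symmetric projection matrices of rank $r$. The last one is the degree of this variety, which was studied in \cite{DFRS} and determined in \cite{LimYe}. The whole sequence is needed here.

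The text has the following structure. Standard facts are collected in \cref{sec:prelim}. In \cref{sec:approx}, problem \eqref{eq:problem} is rewritten in terms of two projection matrices. In \cref{sec:proj}, the $b_k(r,m)$ are computed. In \cref{sec:count}, the count \eqref{eq:N} is proved and its consequences are derived. Numerical values are listed in \cref{sec:examples}.

\section{Preliminaries} \label{sec:prelim}
All varieties are complex, and \emph{generic} means outside a proper algebraic subset. The inner product is extended bilinearly, without conjugation. The \emph{radical} of a subspace $U\subseteq\CC^m$ is $U\cap U^\perp$. The subspace is \emph{nondegenerate} if its radical is zero and \emph{isotropic} if its radical is $U$. A critical point is \emph{simple} if its Hessian is invertible. The total Chern class is denoted by $c$, and a divisor and its class share the same symbol. Throughout, $\tau$ is a variable and
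\begin{equation*}
\theta := 1+\tau.
\end{equation*}

The following facts are used; see \cite{Fulton}, and \cite{Aluffi} and \cite{Martin} for \eqref{eq:GB} and \eqref{eq:Gr_int}, respectively.
\begin{itemize}
\item The Euler characteristic $\chi$ is additive over partitions into locally closed subvarieties. It is multiplicative for a morphism whose fibers all have the same Euler characteristic. If an algebraic torus acts, then $\chi$ equals the Euler characteristic of the fixed locus.

\item Let $Y$ be smooth and projective, and let $D=\sum_i D_i$ be a divisor with simple normal crossings (SNC). The bundle of logarithmic one-forms $\Omega_Y(\log D)$ has total Chern class
\begin{equation*}
c(Y,D) := c(\Omega_Y)\Big/\prod\nolimits_i (1-D_i),
\end{equation*}
and
\begin{equation} \label{eq:GB}
\int_Y c(Y,D) = (-1)^{\dim Y}\chi(Y\setminus D).
\end{equation}
The restriction of $c(Y,D)$ to $D_i$ is the class of the same kind for $D_i$ and the divisor cut out by $D-D_i$.

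\item Let $\cU$ be the tautological bundle on the Grassmannian $\Gr(j,m)$, and let $x_1,\dots,x_j$ be the Chern roots of $\cU^*$. Then
\begin{equation} \label{eq:Gr_c}
c(\Omega_{\Gr}) = \frac{\prod_a (1-x_a)^m}{\prod_{a\ne b}(1+x_a-x_b)}.
\end{equation}
For a symmetric power series $\psi$,
\begin{equation} \label{eq:Gr_int}
\int_{\Gr}\psi = \frac{1}{j!}\big[(x_1\cdots x_j)^{m-1}\big]\, \psi \prod_{a\ne b}(x_a-x_b),
\end{equation}
where the brackets extract a coefficient.

\item Let $E$ be a vector bundle with Chern roots $w_l$, let $\PP(E)$ be its bundle of lines, and let $e:=c_1(\cO(-1))$. The relative cotangent bundle has total Chern class $\prod_l(1-w_l+e)$. The pushforward of $\psi(e)$ to the base is
\begin{equation} \label{eq:push}
\sum_i \frac{\psi(w_i)}{\prod_{l\ne i}(w_l-w_i)}.
\end{equation}
\end{itemize}

Critical points are counted with the following argument, which is taken from \cite{CHKS}.

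\begin{lemma} \label{lem:log}
Let $Y$ be smooth and projective, let $D+H$ be an SNC divisor, and let $Y\setminus D$ be affine. Let $g$ be a rational function with divisor $H-aD$, where $a\ge1$. Then $g$ has exactly $\int_Y c(Y,D)/(1-H)$ critical points on $Y\setminus D$, counted with multiplicity.
\end{lemma}
\begin{proof}
The section $dg/g$ of $\Omega_Y(\log(D+H))$ has a nonzero residue along every component of $D+H$. It therefore vanishes nowhere on $D\cup H$. Its zero scheme is both projective and affine, hence finite, and its length is the top Chern number of the bundle. Since $H$ is smooth and reduced, $g$ has no critical point on $H\setminus D$.
\end{proof}

\section{Fixed-Rank Approximation} \label{sec:approx}
By \cite[Lemma 1]{VOAV}, every stationary point of \eqref{eq:problem} has the form $X=A_1'\cdot\tilde X\cdot A_3''$. For such a tensor, $X-A=A_1'\cdot(\tilde X-C)\cdot A_3''$. Moreover, the map $Z\mapsto A_1'^\top\cdot Z\cdot A_3''^\top$ sends the tangent space at $X$ onto the tangent space at $\tilde X$. Hence, $X$ is stationary for $A$ if and only if $\tilde X$ is stationary for $C$.

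From now on, $A$ is replaced by $C$. A \emph{complex stationary point} is a critical point of $f$ on the manifold $\cM\subset\CC^{r_1'\times n_2\times r_2'}$ of tensors of TT-rank $(r_1,r_2)$.

Let $C_1,\dots,C_{n_2}$ be the slices of $C$. The core is called \emph{nonsingular} if no pair of nonzero complex vectors $x,z$ satisfies $x^\top C_jz=0$ for all $j$. Such a pair is a common point of $n_2$ hyperplane sections of $\PP^{r_1'-1}\times\PP^{r_2'-1}$. Thus, a generic core is nonsingular if \eqref{eq:range} holds.

The \emph{variety of projections} is defined as
\begin{equation*}
\cP_{r,m} := \{P\in\CC^{m\times m} \mid P^\top=P=P^2,\ \tr P=r\}.
\end{equation*}
Taking the range identifies it with the open set of nondegenerate subspaces in $\Gr(r,m)$. On $\cP_{r_1,r_1'}\times\cP_{r_2,r_2'}$, we define
\begin{equation} \label{eq:g}
g(P,Q) := \sum_{j=1}^{n_2}\tr\big(PC_jQC_j^\top\big).
\end{equation}
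Over the reals, the passage from $f$ to $g$ is classical \cite{DDV}. Over $\CC$, degenerate subspaces have to be excluded as well as drops in rank.

\begin{lemma} \label{lem:reduction}
Let $C$ be generic. Every complex stationary point is simple and equals $P\cdot C\cdot Q$ for a unique critical point $(P,Q)$ of $g$, which is simple too. If \eqref{eq:range} holds, then every critical point of $g$ arises in this way.
\end{lemma}
\begin{proof}
For $X\in\cM$, let $U$ be the column space of $X^\mathrm{L}$ and $W$ the row space of $X^\mathrm{R}$. This identifies $\cM$ with an open subset of the bundle with fibers $U\otimes\CC^{n_2}\otimes W$ over $\Gr(r_1,r_1')\times\Gr(r_2,r_2')$. In particular, $\cM$ is irreducible or empty.

The pairs $(X,C)$ with $C-X\perp T_X\cM$ form a vector bundle over $\cM$ of total dimension $r_1'n_2r_2'$. The pairs for which $U$ or $W$ is degenerate form a subset of smaller dimension, so they do not occur for generic $C$. By generic smoothness, the fiber over a generic $C$ is finite and reduced. This means that all stationary points are simple.

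If $U$ and $W$ are nondegenerate, with projections $P$ and $Q$, then
\begin{equation*}
2f(X) = \langle Z,Z\rangle+\langle C,C\rangle-g(P,Q),
\end{equation*}
where $Z:=X-P\cdot C\cdot Q$. The first term is a nondegenerate quadratic form on the fiber. Hence, $X$ is stationary if and only if $Z=0$ and $(P,Q)$ is critical for $g$. The Hessian is then block diagonal, so $X$ is simple if and only if $(P,Q)$ is.

It remains to show that $P\cdot C\cdot Q$ always lies in $\cM$ when $C$ is nonsingular. For nonzero $x\in U$ and $z\in W$, we have $x^\top PC_jQz=x^\top C_jz\ne0$ for some $j$. The two unfoldings therefore have ranks $r_1$ and $r_2$.
\end{proof}

The rank identities of \cite[Proposition 2]{VOAV} need $(C\cdot Q)^\mathrm{L}$ and $(P\cdot C)^\mathrm{R}$ to have ranks $r_1'$ and $r_2'$. This is not automatic: it fails for $C=e_1^{\otimes3}+e_2^{\otimes3}$ at $X=e_1^{\otimes3}$. For a nonsingular core it holds, by the last argument of the proof. The identities are thus valid at every real stationary point of a generic core satisfying \eqref{eq:range}.

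\section{Variety of Projections} \label{sec:proj}
To apply Lemma~\ref{lem:log}, a compactification of $\cP_{r,m}$ is needed on which $P$ is defined up to scale. It is obtained by the construction of complete quadrics \cite{Vainsencher}.

Let $\mu:=\lfloor m/2\rfloor$. For $1\le j\le\mu$, let $O_j\subset\PP(S^2\CC^m)$ consist of the classes of symmetric matrices $K$ of rank $j$ with $K^2=0$. The last condition says that the range of $K$ is isotropic.

\begin{lemma} \label{lem:compact}
Let $1\le r\le m$ and $\rho:=\min(r,m-r)$. There is a smooth projective variety $Y$ with an SNC divisor $D=D_1+\dots+D_\rho$ such that $Y\setminus D=\cP_{r,m}$ and the following holds.
\begin{enumerate}
\item The map $P\mapsto[P]$ extends to a morphism $\pi:Y\to\PP(S^2\CC^m)$, and the hyperplane $\{\tr=0\}$ pulls back to $D$.
\item The set $D_j^\circ:=D_j\setminus\bigcup_{i\ne j}D_i$ is mapped onto $O_j$, with fibers isomorphic to $\cP_{r-j,m-2j}$.
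\end{enumerate}
\end{lemma}
\begin{proof}
Let $U_0\in\Gr(r,m)$ have a radical of dimension $j$, so that $j\le\rho$. Near $U_0$, orthogonalization gives a holomorphic frame $[V\ R]$ of $\cU$ such that $V^\top V=I_{r-j}$, $V^\top R=0$, and $S:=R^\top R$ vanishes at $U_0$. Where $S$ is invertible,
\begin{equation} \label{eq:P_local}
P=VV^\top+RS^{-1}R^\top.
\end{equation}
Since $R$ has full column rank, $\dot R\mapsto R^\top\dot R+\dot R^\top R$ maps onto the symmetric matrices. The entries $S_{ab}$, $a\le b$, are therefore part of a local coordinate system.

For $j=\rho,\dots,2$ in turn, we blow up the strict transform of the locus where the radical has dimension at least $j$. The result is $Y$. The exceptional divisors give $D_\rho,\dots,D_2$, and $D_1$ is the strict transform of the hypersurface of degenerate subspaces.

Blowing up $\{S=0\}$ writes $S=\epsilon_jS'$, where $\epsilon_j$ and $[S']\in\PP(S^2\CC^j)$ are independent coordinates. Because $S'\ne0$, it is locally congruent to $I\oplus S''$, where $S''$ is a smaller symmetric matrix whose entries are again coordinates. By induction, all centers are smooth, $D$ is SNC, and $S$ is locally congruent to
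\begin{equation*}
\diag(\epsilon_j,\ \epsilon_j\epsilon_{j-1},\ \dots,\ \epsilon_j\cdots\epsilon_1).
\end{equation*}
Here, $\epsilon_i$ is a local equation of $D_i$, and a unit away from $D_i$. By \eqref{eq:P_local}, the matrix $\epsilon_1\cdots\epsilon_jP$ is holomorphic and nowhere zero, and its trace is $r\epsilon_1\cdots\epsilon_j$. This proves the first statement.

A point of $D_j^\circ$ consists of a subspace $U$ with a radical of dimension $j$ and an invertible $S'$ up to scale. Its image is the class of $K=RS'^{-1}R^\top$, which is an arbitrary symmetric matrix whose range $L$ is the radical of $U$. For a given $K$, the possible $U$ correspond to the nondegenerate subspaces $U/L$ of dimension $r-j$ in $L^\perp/L\cong\CC^{m-2j}$.
\end{proof}

Let $h=D$ be the pullback of the hyperplane class. We define $B_{0,m}:=1$ and, for $r\ge1$,
\begin{equation} \label{eq:B_def}
B_{r,m}(\tau)=\sum_k b_k(r,m)\tau^k := \int_Y\frac{c(Y,D)}{1-\theta h}.
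\end{equation}
Expanding in $\tau$ gives
\begin{equation} \label{eq:bk}
b_k(r,m)=\int_Y c(Y,D)\frac{h^k}{(1-h)^{k+1}}.
\end{equation}
For an integer $\theta\ge1$, Bertini's theorem and Lemma~\ref{lem:log} show that $B_{r,m}(\tau)$ is the number of critical points on $\cP_{r,m}$ of a generic polynomial of degree $\theta$. The critical points of $\tr(MP)$ are the spectral projections of $M$, so $b_0(r,m)=\binom mr$.

To state the formula for $B_{r,m}$, we set $I_{0,m}:=1$ and
\begin{equation} \label{eq:I}
\begin{split}
I_{j,m}:={}&\frac1{j!}\big[(x_1\cdots x_j)^{m-1}\big]\prod_{a=1}^j(1-x_a)^m\\
&\times\prod_{a\ne b}\frac{x_a-x_b}{1+x_a-x_b}\prod_{a\le b}q(x_a+x_b),
\end{split}
\end{equation}
where the rational function is expanded at the origin and
\begin{equation*}
q(w):=\frac{w(\tau+\theta w)}{(1-w)(1-\theta w)}.
\end{equation*}

\begin{proposition} \label{prop:B}
For all $m\ge1$,
\begin{equation} \label{eq:B_formula}
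\begin{split}
\sum_{r=0}^m B_{r,m}z^r={}&(1+z)^{m-2\mu}\\
&\times\sum_{j=0}^{\mu}I_{j,m}\,z^j\big(1+(-1)^mz\big)^{2\mu-2j}.
\end{split}
\end{equation}
\end{proposition}
\begin{proof}
Both sides are polynomials in $\tau$, so we may assume that $\theta$ is a positive integer. Let $H\subset\PP(S^2\CC^m)$ be a generic hypersurface of degree $\theta$. Its preimages are also denoted by $H$. By Bertini's theorem, they are transverse to all the strata that occur below. We set $o_0:=1$ and $o_i:=-\theta\chi(O_i\setminus H)$ for $i\geq 1$.

Two Euler characteristics are needed. Let $\OG(j,m)$ be the variety of all isotropic subspaces of dimension $j$. A maximal torus of $\mathrm{SO}(m,\CC)$ has $\mu$ dual pairs of isotropic weight vectors, and one more weight vector if $m$ is odd. The invariant subspaces are those spanned by weight vectors. Counting the isotropic ones and the nondegenerate ones gives
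\begin{align}
\chi(\OG(j,m))&=2^j\tbinom{\mu}{j}, \label{eq:chi_OG}\\
\sum\nolimits_r\chi(\cP_{r,m})z^r&=(1+z)^{m-2\mu}(1+z^2)^\mu. \label{eq:chi_P}
\end{align}

First, the integral \eqref{eq:B_def} is moved to the boundary, as in A'Campo's formula \cite{ACampo}. Since $h=\sum_iD_i$,
\begin{equation*}
B_{r,m}=\int_Yc(Y,D)+\theta\sum_i\int_{D_i}\frac{c(Y,D)}{1-\theta h}.
\end{equation*}
By \eqref{eq:GB}, the integral over $D_i$ is $(-1)^{r(m-r)-1}\chi(D_i^\circ\setminus H)$. Let $\sigma:=(-1)^{m-1}$, so that $(-1)^{r(m-r)}=\sigma^r$. The second part of Lemma~\ref{lem:compact} yields
\begin{equation*}
\sigma^rB_{r,m}=\sum\nolimits_{i\ge0}\chi(\cP_{r-i,m-2i})\,o_i.
\end{equation*}
With \eqref{eq:chi_P}, this becomes
\begin{equation} \label{eq:step1}
\sum_rB_{r,m}(\sigma z)^r=(1+z)^{m-2\mu}\sum_{i=0}^\mu o_iz^i(1+z^2)^{\mu-i}.
\end{equation}

Next, the $O_i$ are replaced by smooth projective varieties. Let $Z_j:=\PP(S^2\cU)$ over $\OG(j,m)$. This is the usual resolution of the closure of $O_j$; see, e.g., \cite{CVX}. Its fiber over a point of $O_i$, $i\le j$, is $\OG(j-i,m-2i)$. Hence, by \eqref{eq:chi_OG},
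\begin{equation} \label{eq:step2}
\chi(\OG(j,m))-\theta\chi(Z_j\setminus H)=\sum_{i=0}^j2^{j-i}\tbinom{\mu-i}{j-i}o_i.
\end{equation}

We claim that the left-hand side is $\sigma^jI_{j,m}$. The bundle $S^2\cU$ has rank $k:=j(j+1)/2$ and Chern roots $w_l=-(x_a+x_b)$, $a\le b$. On $Z_j$, the class of $H$ is $-\theta e$. The residues in $e$ of
\begin{equation*}
\frac{\theta}{1+\theta e}\prod_l\frac{1-w_l+e}{w_l-e}
\end{equation*}
at its finite poles sum to $(-1)^k$. By \eqref{eq:push}, the class $\theta\prod_l(1-w_l+e)/(1+\theta e)$ therefore pushes forward to
\begin{equation*}
\prod_{a\le b}\frac{\tau+\theta(x_a+x_b)}{1-\theta(x_a+x_b)}-(-1)^k.
\end{equation*}
We multiply by $c(\Omega_{\OG})$ and integrate over $\OG(j,m)$. The dimensions of $Z_j$ and $\OG(j,m)$ are $j(m-j)-1$ and $j(m-j)-k$. Thus, by \eqref{eq:GB}, the left-hand side of \eqref{eq:step2} equals
\begin{equation} \label{eq:I_OG}
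\sigma^j\int_{\OG(j,m)}c(\Omega_{\OG})\prod_{a\le b}\frac{\tau+\theta(x_a+x_b)}{1-\theta(x_a+x_b)}.
\end{equation}
As seen in the proof of Lemma~\ref{lem:compact}, $\OG(j,m)$ is the zero locus of a transverse section of $S^2\cU^*$ on $\Gr(j,m)$. Its class is $\prod_{a\le b}(x_a+x_b)$, and $c(\Omega_{\OG})=c(\Omega_{\Gr})/\prod_{a\le b}(1-x_a-x_b)$. The claim now follows from \eqref{eq:Gr_c} and \eqref{eq:Gr_int}.

Finally, we write $1+z^2=2z+(1-z)^2$ in \eqref{eq:step1} and expand. By \eqref{eq:step2}, the sum on the right becomes $\sum_j\sigma^jI_{j,m}z^j(1-z)^{2\mu-2j}$. Replacing $z$ by $\sigma z$ gives \eqref{eq:B_formula}.
\end{proof}

\section{Number of Stationary Points} \label{sec:count}
Together with Proposition~\ref{prop:B}, the next proposition is the main result. The real stationary points, the ranks one and two, and the growth of $N$ are treated afterwards.

\begin{proposition} \label{prop:main}
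Let $C$ be generic. If $n_2\ge r_1'+r_2'-1$, then there are exactly
\begin{equation*}
N=\sum\nolimits_k b_k(r_1,r_1')\,b_k(r_2,r_2')
\end{equation*}
complex stationary points. For smaller $n_2$, there are at most $N$. If $r_i<r_i'$, then $N$ is unchanged when $r_i$ is replaced by $r_i'-r_i$.
\end{proposition}
\begin{proof}
Assume \eqref{eq:range}. By Lemma~\ref{lem:reduction}, it suffices to count the critical points of $g$ with multiplicity. Let $Y_i$ be the compactification of $\cP_{r_i,r_i'}$ from Lemma~\ref{lem:compact}, with boundary $D^{(i)}$ and hyperplane class $h_i$. Let $D$ be the boundary of $Y:=Y_1\times Y_2$.

The expression \eqref{eq:g} is bilinear in $P$ and $Q$. It thus defines a section $G_C$ of the line bundle on $Y$ with class $h_1+h_2$. Let $H$ be its zero divisor. By the first part of Lemma~\ref{lem:compact}, the rational function $g$ has divisor $H-D$.

We show that $D+H$ is SNC. A point of $Y$ determines two nonzero symmetric matrices $\hat P$ and $\hat Q$ up to scale. At this point, the gradient of $G_C$ with respect to the slice $C_j$ is $2\hat PC_j\hat Q$. If $C$ is nonsingular, then this matrix is nonzero for some $j$, as is seen by taking nonzero columns $x$ of $\hat P$ and $z$ of $\hat Q$. Hence, for every stratum $\Sigma$ of $(Y,D)$, the equation $G_C=0$ defines a smooth hypersurface in the product of $\Sigma$ with the open set of nonsingular cores. By generic smoothness, $H$ is smooth and transverse to all strata for generic $C$.

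Lemma~\ref{lem:log} now gives the count
\begin{equation} \label{eq:count_int}
\int_{Y_1\times Y_2}\frac{c(Y_1,D^{(1)})\,c(Y_2,D^{(2)})}{1-h_1-h_2}.
\end{equation}
Since $1-h_1-h_2=(1-h_1)(1-h_2)-h_1h_2$,
\begin{equation*}
\frac1{1-h_1-h_2}=\sum_{k\ge0}\frac{h_1^k}{(1-h_1)^{k+1}}\,\frac{h_2^k}{(1-h_2)^{k+1}}.
\end{equation*}
By \eqref{eq:bk}, the integral \eqref{eq:count_int} equals $N$.

For smaller $n_2$, distinct stationary points still give distinct simple critical points of $g$. Appending zero slices until \eqref{eq:range} holds does not change $g$. Simple critical points persist when the enlarged core is perturbed to a generic one, so there are at most $N$.

Lastly, in every term on the right of \eqref{eq:B_formula}, the coefficients of $z^r$ and $z^{m-r}$ agree. Thus, $B_{r,m}=B_{m-r,m}$.
\end{proof}

\begin{proposition} \label{prop:real}
If \eqref{eq:range} holds, then a generic real core has at least $\binom{r_1'}{r_1}\binom{r_2'}{r_2}$ real stationary points. If $n_2\ge r_1'r_2'$, then equality holds on a nonempty open set of cores.
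\end{proposition}
\begin{proof}
By Lemma~\ref{lem:reduction}, the real stationary points correspond to the critical points of the Morse function $g$ on a product of two real Grassmannians. The Betti numbers modulo two of this product sum to $\binom{r_1'}{r_1}\binom{r_2'}{r_2}$, and the Morse inequalities give the bound.

For equality, take the slices $\alpha_i\beta_le_ie_l^\top$, padded with zero slices, where the $\alpha_i>0$ are distinct and the $\beta_l>0$ are distinct. This core is nonsingular, and
\begin{equation*}
g(P,Q)=\Big(\sum\nolimits_i\alpha_i^2P_{ii}\Big)\Big(\sum\nolimits_l\beta_l^2Q_{ll}\Big).
\end{equation*}
Both factors are positive Morse functions whose critical points are the diagonal projections. Hence, $g$ is a Morse function with the stated number of critical points. By compactness, this remains true for nearby cores.
\end{proof}

For the ranks one and two, the coefficient extraction can be eliminated.

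\begin{proposition} \label{prop:two}
For $m\ge2$, it holds that $b_k(1,m)=2^k\binom m{k+1}$ and
\begin{equation} \label{eq:B2}
B_{2,m}=\sum_{i=0}^{m-2}\tbinom m{i+2}(2\tau)^i\bigg(2\sum_{l=0}^i\tbinom{i+l}{l}\Big(\frac{\theta}2\Big)^l-1\bigg).
\end{equation}
\end{proposition}
\begin{proof}
We may take $\tau$ generic. Let $\phi(x):=((1-x)/x)^m$. For $r=1$, we have $Y=\PP^{m-1}$ and $D$ is a quadric. The residue theorem gives
\begin{equation*}
B_{1,m}=\Res_{x=0}\frac{\phi(x)}{(1-2x)(1-2\theta x)}=\frac{(1+2\tau)^m-1}{2\tau}.
\end{equation*}

For $r=2$, let $u:=x_1+x_2$ and $E:=S^2\cU^*$, with Chern roots $w_l\in\{2x_1,2x_2,u\}$. The variety $Y$ is the blow-up of $\Gr(2,m)$ along the zeros of a transverse section of $E$. It is thus the zero locus in $\PP(E)$ of a section of $E/\cO(-1)$. We have $D_2=e$, $D_1=2u-2e$, $h=2u-e$, and, by adjunction,
\begin{equation*}
c(Y,D)=\frac{c(\Omega_{\Gr})}{1-2u+2e}\prod_l\frac{1-w_l+e}{1-w_l}.
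\end{equation*}
At $e=w_i$, the class of $Y$ takes the value $\prod_{l\ne i}w_l$. We apply \eqref{eq:push} and \eqref{eq:Gr_int}, and merge the two terms that are exchanged by $x_1\leftrightarrow x_2$. This gives
\begin{equation*}
\begin{split}
B_{2,m}={}&\Res_{x_1=0}\Res_{x_2=0}\frac{\phi(x_1)\phi(x_2)}{(1-2x_1)(1-2x_2)(1-u)}\\
&\times\Big(\frac{2x_1x_2}{1-\theta u}-\frac{ux_1}{(1+x_1-x_2)(1-2\theta x_1)}\Big).
\end{split}
\end{equation*}
The function is $O(x_2^{-2})$ at infinity. The inner residue is therefore minus the sum of the residues at $x_2=1\pm x_1$, $1/2$, and $1/\theta-x_1$.

The poles $1\pm x_1$ contribute nothing. Indeed, $\phi(x_1)\phi(1\pm x_1)$ is regular at $x_1=0$, and the factor $x_1$ cancels the pole caused by their collision.

With $\lambda:=((1+3\tau)/(1-\tau))^m$, the pole $1/2$ contributes
\begin{equation*}
\begin{split}
T_1&=\Res_{x=0}\frac{\theta x\,\phi(x)}{(1-2x)(1-2\theta x)(2-\theta-2\theta x)}\\
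&=\frac{\theta-2(1+2\tau)^m+(1-\tau)\lambda}{8\tau^2}.
\end{split}
\end{equation*}
With $x_1=y/\theta$ and $w:=y(1-y)$, the last pole contributes
\begin{equation*}
\frac2{\theta\tau^2}\Res_{y=0}\,w\Big(1+\frac{\theta\tau}w\Big)^m\Big(\frac{1-2y}{\tau^2-1+4w}+\frac1{\theta-2y}\Big).
\end{equation*}
Let $T_2$ and $T_3$ be the two parts of this expression. Since $dw=(1-2y)\,dy$, the first is the residue of a rational function of $w$, and
\begin{equation*}
T_2=\frac{(1-\tau)(1-\lambda)}{8\tau^2}+\frac m{2\tau}.
\end{equation*}
Hence, $T_1+T_2=-\sum_{i\geq 0}\binom m{i+2}(2\tau)^i$. The binomial theorem gives
\begin{equation*}
T_3=2\theta\sum_{i\geq 0}\tbinom m{i+2}(\theta\tau)^i\,[y^i]\frac1{(1-y)^{i+1}(\theta-2y)}.
\end{equation*}
Expanding the last fraction yields \eqref{eq:B2}.
\end{proof}

For every fixed rank, the growth of $N$ can be derived from \eqref{eq:I}. Let $\Delta(y):=\prod_{a<b}(y_a-y_b)$ and $\kappa_r:=\prod_{j=1}^r\frac{\Gamma(j/2)}{2\sqrt\pi}$. Two classical integrals are used. By de Bruijn's formula \cite{deBruijn},
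\begin{equation} \label{eq:deBruijn}
\int_{\R_+^r}\sgn\Delta(y)\,e^{-\sum_ap_ay_a}\,dy=\frac{2^r\Delta(-p)}{\prod_{a\le b}(p_a+p_b)}
\end{equation}
if all $\operatorname{Re}p_a>0$. By Mehta's integral \cite{Mehta}, the mean of $|\Delta|$ for the standard Gaussian measure on $\R^r$ is $2^rr!\,\kappa_r$.

\begin{proposition} \label{prop:asymp}
Let $r_1=r_2=r$ be fixed and let $r_1'=r_2'=m\to\infty$. Then
\begin{equation*}
N\sim\frac{4\kappa_r^2}{\sqrt{\pi r}}\Big(\frac9{128m}\Big)^{(r^2-r+1)/2}\,9^{rm}.
\end{equation*}
\end{proposition}
\begin{proof}
By Parseval's identity,
\begin{equation*}
N=\frac1{2\pi}\int_{-\pi}^\pi|B_{r,m}(e^{i\alpha})|^2\,d\alpha.
\end{equation*}
For $\tau=e^{i\alpha}\neq-1$, we have $1/\theta=1/2-2i\omega$, where $\omega:=\tan(\alpha/2)/4$.

We write \eqref{eq:I} as a Cauchy integral over the circles $\Gamma_s:=\{|x/(1-x)|=e^s/3\}$, on which $|\phi|=3^me^{-ms}$. The circle $\Gamma_0$ has diameter $[-1/2,1/4]$. For small $|s|$, the only denominators in \eqref{eq:I} that can vanish on or inside these circles are the factors $1-\theta(x_a+x_b)$. They do not vanish if $s<0$, nor if $|\alpha|\ge1$ and $s>0$ is small. Hence, $I_{j,m}$ is exponentially smaller than $3^{rm}$ if $j<r$, and also if $j=r$ and $|\alpha|\ge1$. In $B_{r,m}$, the coefficient of $I_{r,m}$ is one and those of the other $I_{j,m}$ are $O(m^r)$. It thus suffices to study $I_{r,m}$ for $|\alpha|\le1$.

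Its integrand is
\begin{equation*}
\frac{\Delta(x)\Delta(-x)}{\prod_{a\le b}(1/\theta-x_a-x_b)}\prod_a\phi(x_a)\sum_l\omega^l\Psi_l(x).
\end{equation*}
The sum is finite, the $\Psi_l$ are independent of $m$ and holomorphic on and inside the circles, and $\Psi_0(x^*)=1$ at $x^*:=(1/4,\dots,1/4)$. For $s<0$, we apply \eqref{eq:deBruijn} with $p_a=1/4-i\omega-x_a$. This gives
\begin{align*}
I_{r,m}&=\frac1{2^rr!}\sum_l\omega^l\int_{\R_+^r}\sgn\Delta(y)\,e^{i\omega\sum_ay_a}J_l(y)\,dy,\\
J_l(y)&:=\oint\Delta(-x)\Psi_l(x)\prod_a\phi(x_a)e^{(x_a-1/4)y_a}\frac{dx_a}{2\pi i}.
\end{align*}

We put $y_a=16m/3+\sqrt m\,\eta_a$ and, in $J_l$, move $x_a$ to $\Gamma_s$ with $s=-\sgn(\eta_a)/\sqrt m$. If $x/(1-x)=e^{s+i\beta}/3$ with $|\beta|\le\pi$, then $\operatorname{Re}x\le1/4+3s/16+O(s^2)-\delta\beta^2$. Here and below, $\delta$ denotes positive constants. Therefore,
\begin{equation*}
\big|\phi(x_a)e^{(x_a-1/4)y_a}\big|=O\big(3^me^{-\delta|\eta_a|-\delta y_a\beta^2}\big).
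\end{equation*}
Moreover, $x_a-1/4=O(|\beta|+m^{-1/2})$, and either $y_a\ge m$ or $|\eta_a|\ge\sqrt m$. It follows that
\begin{equation} \label{eq:dom}
3^{-rm}m^{r(r+1)/4}J_l(y)=O\big(e^{-\delta\sum_a|\eta_a|}\big)
\end{equation}
uniformly in $m$ and $y$.

The first two derivatives of $\log((1-x)/x)$ at $1/4$ are $-16/3$ and $v:=128/9$. For fixed $\eta$, the substitution $x=x^*+\xi/\sqrt m$ shows that the left-hand side of \eqref{eq:dom} tends to $\Psi_l(x^*)$ times
\begin{equation*}
\int_{(i\R)^r}\Delta(-\xi)\prod_ae^{v\xi_a^2/2+\xi_a\eta_a}\frac{d\xi_a}{2\pi i}=\Delta(\eta/v)\,\gamma(\eta),
\end{equation*}
where $\gamma$ is the centered Gaussian density with covariance $vI$.

We multiply by $\sgn\Delta(\eta)$ and integrate over the hyperplanes on which $\sum_a\eta_a$ is constant. By \eqref{eq:dom}, the resulting functions of one variable converge in $L^2(\R)$, and so do their Fourier transforms. Thus,
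\begin{equation*}
|I_{r,m}|=3^{rm}(vm)^{-r(r-1)/4}\Big|\sum\nolimits_l\omega^lF_{l,m}(\sqrt m\,\omega)\Big|,
\end{equation*}
where each $F_{l,m}$ converges in $L^2(\R)$. Under $\gamma$, the variables $\sum_a\eta_a$ and $\Delta(\eta)$ are independent. By Mehta's integral, the limit of $F_{0,m}(t)$ is therefore $\kappa_re^{-rvt^2/2}$.

In the variable $t=\sqrt m\,\omega$, the factors $\omega^l$ with $l\ge1$ are bounded on the range of integration and tend to zero pointwise. These terms are negligible. Similarly, $d\alpha/d\omega$ is bounded and tends to $8$. Hence,
\begin{equation*}
N\sim9^{rm}(vm)^{-r(r-1)/2}\,\frac{8\kappa_r^2}{2\pi\sqrt m}\int_\R e^{-rvt^2}dt,
\end{equation*}
which is the stated formula.
\end{proof}

\section{Examples} \label{sec:examples}
\begin{table*}[t]
\centering
\caption{The integers $b_k(r,m)$, and the number $N$ for $r_1=r_2=r$ and $r_1'=r_2'=m$.}
\label{tab:values}
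\begin{tabular}{c|l|r}
$(r,m)$ & $b_0,b_1,b_2,\dots$ & $N$\\ \hline
$(1,3)$ & $3,\ 6,\ 4$ & $61$\\
$(1,6)$ & $6,\ 30,\ 80,\ 120,\ 96,\ 32$ & $31\,976$\\
$(2,4)$ & $6,\ 24,\ 44,\ 36,\ 12$ & $3\,988$\\
$(2,5)$ & $10,\ 60,\ 180,\ 300,\ 292,\ 160,\ 40$ & $238\,564$\\
$(2,6)$ & $15,\ 120,\ 500,\ 1260,\ 2068,\ 2260,\ 1620,\ 700,\ 140$ & $14\,370\,449$\\
$(3,6)$ & $20,\ 180,\ 840,\ 2400,\ 4544,\ 5904,\ 5264,\ 3104,\ 1104,\ 184$ & $100\,600\,736$
\end{tabular}
\end{table*}

Some values are shown in \Cref{tab:values}. The first five rows follow from Proposition~\ref{prop:two}. For the last row, \eqref{eq:B_formula} gives $B_{3,6}=2B_{2,6}-2B_{1,6}+2+I_{3,6}$. The variety $\OG(3,6)$ consists of two copies of $\PP^3$, on which $\cU^*\cong\Omega_{\PP^3}(2)$. Hence, by \eqref{eq:I_OG},
\begin{equation*}
I_{3,6}=2\,[x^3]\,(1-x)^4\Big(\frac{\tau+2\theta x}{1-2\theta x}\Big)^{10}\Big(\frac{1-3\theta x}{\tau+3\theta x}\Big)^4.
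\end{equation*}

The values can be compared with known results. For rank $(1,1)$, we obtain $N=\sum_k4^k\binom{r_1'}{k+1}\binom{r_2'}{k+1}$. For $(r_1',r_2')=(2,2)$, $(2,3)$, and $(3,3)$, this gives the numbers $8$, $18$, and $61$ of \cite{FO}. For $r_2=r_2'$, only the term $k=0$ remains, and the matrix count $\binom{r_1'}{r_1}$ is recovered. The last entries $12$, $40$, $140$, and $184$ of the rows with $r\ge2$ agree with the degrees of $\cP_{r,m}$ in \cite{DFRS,LimYe}.

In \cite{VOAV}, $A$ is a product of three Gaussian factors, with $n_1=n_2=n_3=100$, $(r_1',r_2')=(6,6)$, and $(r_1,r_2)=(2,2)$. Its core is generic with probability one. If all entries of $A$ are observed, then the core has $14\,370\,449$ complex stationary points, and at least $225$ of them are real. Both numbers are the same for $(r_1,r_2)=(4,4)$.

Proposition~\ref{prop:B} also applies to other problems on $\cP_{r,m}$. For example, the closed-shell Hartree--Fock energy of $2r$ electrons in $m$ orbitals is a quadratic polynomial on this variety. A generic quadratic polynomial has $B_{r,m}(1)$ critical points. For $r=1$, this is the two-electron count $(3^m-1)/2$ of \cite{BGT}. For $r=2$ and $m=4,5,6$, the numbers are $122$, $1042$, and $8683$.

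\section{Conclusion}
For $n_2\ge r_1'+r_2'-1$, Propositions~\ref{prop:B} and~\ref{prop:main} give the number of complex stationary points of the fixed-rank TT approximation problem for a generic core and all ranks. This number depends only on the two unordered pairs $\{r_i,r_i'-r_i\}$. For a fixed rank $(r,r)$, it grows exponentially with the rank $(m,m)$ of $A$, whereas the number of real stationary points can be as small as $\binom mr^2$.

For smaller $n_2$, only an upper bound has been proved, because the divisor $H$ can then be singular. It also remains open whether all $N$ stationary points can be real for every choice of the ranks.

\end{document}
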